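\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Imitating State Feedback through Observation Noise: Exact Cheap Control Asymptotics for a Class of Forward-Backward Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a partially observed forward-backward system of jump diffusions with correlated state and observation noises, in which an unconstrained control is added to the drift of a scalar backward equation. The forward coefficients are bounded, the sensor $h$ and the correlation coefficient $\sigma_2$ are smooth, and the generator does not depend on the integrand of the observation noise. We ask how well a control adapted to the observation can imitate a feedback of the hidden state. Put $\psi_j=(h+\sigma_2\cdot\nabla)^j1$. If the feedback is a combination of $\psi_0,\dots,\psi_N$, $N\ge1$, and these functions are linearly independent under the filter, then the least value of the squared tracking error plus $\eps$ times the control energy is
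\[
(C+o(1))\,\eps^{2^{-N}},
\]
where $C$ is given explicitly by Gram determinants of the filter. Correlation produces resonances: in a model with $h=c\tanh x$ and constant $\sigma_2\ne0$, all square-integrable state feedbacks can be imitated if and only if $c/\sigma_2$ is not a nonnegative integer.
\end{abstract}

\section{Introduction}

Control problems for backward and forward-backward stochastic systems under partial information have mostly been approached through the maximum principle, see for example \cite{HWX,MST,Meng,QYCZ,WWX,ZS}. Wang, Wu and Xiong \cite{WWX} treated correlated state and observation noises. Meng \cite{Meng} added Poisson jumps and derived necessary conditions, and in a special case sufficient ones, from a formula for the difference of two costs. A global maximum principle for such systems was obtained by Zheng and Shi \cite{ZS}.

In the model of \cite{Meng} the control is adapted to the observation $Y$, while the backward equation is solved in the full filtration. Its solution $(y,z_1,z_2,\Lambda)$ therefore has an integrand $z_2$ for the observation noise, besides the integrands $z_1$ and $\Lambda$ for the hidden noises. The maximum principle describes optimal controls, but it does not measure what is lost by not seeing the state $x$. This suggests the following question.
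\begin{quote}
A controller who saw the state would feed an input $\zeta(t)=F(t,x(t))$ into the backward equation. Can a controller who sees only $Y$ produce nearly the same trajectory, and how much energy does this take?
\end{quote}
For the forward equation $dy=u\,dt$ the answer is in general negative, because the error is at least the error of filtering $\int_0^t\zeta\,ds$. A backward equation behaves differently, because $z_2$ can absorb the noise carried by the control.

We answer the question for a subclass of the systems in \cite{Meng}. The control is unconstrained and enters only the drift of a scalar backward equation, additively. The generator may be nonlinear in $(y,z_1,\Lambda)$ but does not depend on $z_2$. The forward coefficients are bounded, and $h$ and $\sigma_2$ are smooth. Let $y^u$ be the solution for the input $u$, and put
\[
V_\eps(\zeta)=\inf_u\E\int_0^T\big(|y^u-y^\zeta|^2+\eps|u|^2\big)dt,
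\qquad \psi_j=(h+\sigma_2\cdot\nabla)^j1,
\]
where $u$ is adapted to $Y$. Let $D_j(t)$ be the squared distance from $\psi_j$ to the span of $\psi_0,\dots,\psi_{j-1}$ in $L^2$ of the filter at time $t$. Our main result, Theorem \ref{thm:exact}, concerns $\zeta=\sum_{j\le N}a_j(t)\psi_j(x(t))$, where $N\ge1$ and the $a_j$ are bounded and adapted to $Y$. If $D_0,\dots,D_N$ are positive almost everywhere, then
\begin{equation}\label{main}
\lim_{\eps\downarrow0}\eps^{-2^{-N}}V_\eps(\zeta)
=\E\int_0^T a_N^2\,D_{N-1}^{1/2}D_{N-2}^{1/4}\cdots D_0^{1/2^N}dt .
\end{equation}
Thus each further order takes a square root of the rate. The generator and the terminal value do not appear in the constant.

Two further results describe which inputs can be imitated at all. If the $\psi_j$ span a dense space, in the sense of Corollary \ref{cor:value}, then the noisy observation is as good as exact knowledge of the current state, for continuous costs of quadratic growth that charge neither $u$ nor $z_2$. If the $\psi_j$ span a finite-dimensional space on which the filter is nondegenerate, then only the inputs generated by that space can be imitated (Theorem \ref{thm:res}). Example \ref{ex:tanh} shows that a model can pass from the first case to the second at isolated values of the sensor gain.

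The closest earlier work that we know is that of Kim and Mehta \cite{KM1,KM2}, which builds on the observability theory of van Handel \cite{vH}. For a hidden Markov model with independent observation noise, they study a linear backward equation with a control adapted to the observation. They show that its reachable \emph{initial values} are described by the smallest space that contains the constants and is invariant under multiplication by $h$ and under the generator of the state. We prescribe the whole trajectory, allow correlated noises and a nonlinear backward equation, and compute the cost. The generator of the state does not enter the definition of our $\psi_j$.

Two other ideas are borrowed. Letting the weight on the control vanish, and the resulting hierarchy of fast time scales, come from deterministic cheap control theory \cite{JO,KS}. The principle that a small semimartingale has a small martingale coefficient, at the price of a power, is that of Norris' lemma \cite{No}. Our lower bound uses a weighted mean-square form of this principle, and our upper bound shows that the square root lost at each step cannot be recovered.

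The paper is arranged as follows. Section 2 gives the assumptions and formulates the problem. Section 3 estimates the cost functional from above by an explicit control and from below by an adjoint process. Section 4 contains the main theorems and three examples, and Section 5 concludes.

\section{Assumptions and Statement of Problem}

Fix $T<\infty$. Let $(\Omega,\mathscr F,\mathbb P)$ carry two one-dimensional Brownian motions $W,Y$ and a Poisson random measure $\mu$ on $[0,T]\times E$, all independent. Here $E$ is a standard Borel space, the characteristic measure $\nu$ is finite, and $\tilde\mu=\mu-dt\,\nu(de)$. Let $\{\mathscr F_t\}$ be the completed filtration generated by $(W,Y,\mu)$, with $\mathscr F=\mathscr F_T$, and let $\{\mathscr F^Y_t\}$ be that of $Y$. Their predictable $\sigma$-fields are $\mathscr P$ and $\mathscr P^Y$. A $\mathscr P^Y$-measurable process is called \emph{observed}. ``Almost everywhere'' refers to $dt\otimes d\mathbb P$, and $K$ denotes a constant that may change between occurrences.

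Consider the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx&=b(t,x)dt+\sigma_1(t,x)dW+\sigma_2(x)dB+\int_Eg(t,x(t-),e)\tilde\mu(dt,de),\\
dy&=[f(t,x,y,z_1,\Lambda)+u]dt+z_1dW+z_2dB+\int_E\Lambda(t,e)\tilde\mu(dt,de),\\
x(0)&=x_0\in\R^n,\qquad y(T)=\phi(x(T))\in\R,
\end{aligned}\right.
\end{equation}
where $B$ is defined by the observation equation
\begin{equation}\label{obs}
dY=h(x)dt+dB,\qquad B(0)=0.
\end{equation}

\begin{ass}\label{ass}
(i) The $\R^n$-valued coefficients $b,\sigma_1,g$ are jointly measurable and predictable in $(t,\omega)$. They are bounded and Lipschitz in $x$, uniformly in $(t,\omega)$, where $g$ is regarded as $L^2(\nu)$-valued.

(ii) The functions $h:\R^n\to\R$ and $\sigma_2:\R^n\to\R^n$ are deterministic, smooth, and bounded together with each of their derivatives.

(iii) The real-valued generator $f$ is jointly measurable and predictable in $(t,\omega)$. It is continuously differentiable in $(y,z_1,\Lambda)\in\R\times\R\times L^2(\nu)$, with a uniformly bounded derivative $f'$. The map $\phi$ is $\mathscr F_T\otimes\mathscr B(\R^n)$-measurable, and $|f(t,x,0,0,0)|+|\phi(x)|\le K(1+|x|)$.
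\end{ass}

Assumption \ref{ass} is in force throughout. After substituting \eqref{obs}, the forward equation has a unique strong solution. Put $H(t)=h(x(t))$ and
\[
d\mathbb Q=\rho\,d\mathbb P,\qquad \rho=\exp\Big(\int_0^TH\,dY-\frac12\int_0^TH^2dt\Big).
\]
Both $\rho$ and $\rho^{-1}$ have moments of all orders. Under $\mathbb Q$, the pair $(W,B)$ is a Brownian motion and $\mu$ keeps its compensator. The triple $(W,B,\tilde\mu)$ has the martingale representation property, since this property is preserved by an equivalent change of measure \cite[Theorem III.5.24]{JS}.

From now on $\E$ is the expectation under $\mathbb Q$, and $|\cdot|_p$ is the norm of $L^p(\mathbb Q)$. Let $\mathbb H$ be the Hilbert space of predictable processes with
\[
\la X,X'\ra=\E\int_0^TXX'dt,\qquad \|X\|^2=\la X,X\ra<\infty.
\]
The same notation is used for processes with values in $\R\times\R\times L^2(\nu)$. We write $\Pi X$ for the observed version of $\E[X(t)\mid\mathscr F^Y_t]$.

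\begin{definition}
As in \cite{Meng}, the set $\mathcal A$ of admissible controls consists of the observed real processes $u$ with $\E^{\mathbb P}\int_0^T|u|^4dt<\infty$.
\end{definition}

By H\"older's inequality, $\mathcal A\subset\mathbb H$, and $\mathcal A$ contains every observed process in $L^8(dt\otimes d\mathbb Q)$. For any input $\zeta\in\mathbb H$, observed or not, the backward equation with $u=\zeta$ has a unique square-integrable solution, by the standard theory of Lipschitz backward equations with jumps \cite{TL}. We write $\Gamma^\zeta=(y^\zeta,z_1^\zeta,\Lambda^\zeta)$, and abbreviate $f(t,x(t),\Gamma(t))$ to $f(\Gamma)$.

\begin{lemma}\label{lem:stab}
Let $u,\vartheta\in\mathbb H$ and $\xi\in L^2(\mathbb Q)$. Let $\Gamma=(y,z_1,\Lambda)$ come from the solution with input $u+\vartheta$ and terminal value $\phi(x(T))+\xi$. Then
\[
\sup_t|y(t)-y^u(t)|_2+\|\Gamma-\Gamma^u\|\le K\Big(|\xi|_2+\sup_t\Big|\int_0^t\vartheta\,ds\Big|_2\Big).
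\]
\end{lemma}

\begin{proof}
Put $S(t)=\int_0^t\vartheta\,ds$. Then $y-S$ solves the equation with input $u$, with the terminal value changed by $\xi-S(T)$ and the generator changed by at most $K|S|$. Apply the usual $L^2$ stability estimate.
\end{proof}

\begin{pro}
Given $\zeta\in\mathbb H$, find the behaviour as $\eps\downarrow0$ of
\[
V_\eps(\zeta)=\inf_{u\in\mathcal A}J_\eps(u),\qquad J_\eps(u)=\|y^u-y^\zeta\|^2+\eps\|u\|^2.
\]
We call $\zeta$ \emph{imitable} if $V_\eps(\zeta)\to0$, that is, if $\inf_{u\in\mathcal A}\|y^u-y^\zeta\|=0$.
\end{pro}

For instance, if $\phi=0$ and $\zeta=-f(t,x(t),0,0,0)$, then $y^\zeta=0$. In that case $J_\eps$ is the quadratic cost of holding the backward state at zero.

To state the answer, define
\[
\psi_0=1,\qquad \psi_{j+1}=h\psi_j+\sigma_2\cdot\nabla\psi_j,\qquad \Psi_j(t)=\psi_j(x(t)).
\]
Let $G_j=(\Pi(\Psi_i\Psi_l))_{0\le i,l\le j}$ be the Gram matrix under the filter, and put
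\[
\Delta_j=\det G_j,\qquad D_j=\min\{c^\top G_jc:\ c\in\R^{j+1},\ c_j=1\},\qquad R_N=\prod_{j<N}D_j^{2^{j-N}}.
\]
Thus $D_0=1$, $D_1(t)=\mathrm{Var}(H(t)\mid\mathscr F_t^Y)$ and $\Delta_j=D_0\cdots D_j$. Let
\[
\mathcal K_N=\Big\{\sum_{j=0}^Na_j\Psi_j:\ a_j\text{ bounded and observed}\Big\}.
\]
We denote its closure in $\mathbb H$ by $\overline{\mathcal K}_N$, and the closure of $\bigcup_N\mathcal K_N$ by $\mathcal K_\infty$.

We end the section with the filtering calculus that we need. For a process with square-integrable coefficients
\begin{equation}\label{ito}
dX=\dot X\,dt+X^WdW+X^BdB+\int_EX^\mu\,\tilde\mu(dt,de),
\end{equation}
put $\mathcal CX=X^B+HX$. The innovation $I=Y-\int_0^\cdot\Pi H\,ds$ is an $\{\mathscr F_t^Y\}$-Brownian motion under $\mathbb Q$. The Fujisaki--Kallianpur--Kunita equation \cite[Theorem 8.1]{LS} states that
\begin{equation}\label{fkk}
d\,\Pi X=\Pi\dot X\,dt+\big(\Pi(\mathcal CX)-\Pi H\,\Pi X\big)dI .
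\end{equation}
Let $\mathcal R$ be the class of bounded processes \eqref{ito} whose four coefficients are bounded. Let $\mathcal R^Y\subset\mathcal R$ consist of the bounded processes $a$ with $da=a'dt+a^BdY$, where $a'$ and $a^B$ are bounded and observed.

\begin{lemma}\label{lem:calc}
The classes $\mathcal R$ and $\mathcal R^Y$ are algebras, and $\Pi\mathcal R\subset\mathcal R^Y$. The class $\mathcal R^Y$ is stable under functions that are smooth near the closure of the range. Moreover, $\Psi_j\in\mathcal R$ and
\[
\mathcal C\Psi_j=\Psi_{j+1},\qquad \mathcal C(aX)=a\,\mathcal CX+a^BX\quad(a\in\mathcal R^Y,\ X\in\mathcal R).
\]
\end{lemma}

\begin{proof}
Use It\^o's formula, \eqref{fkk}, the finiteness of $\nu$, and Assumption \ref{ass}(i),(ii).
\end{proof}

Every bounded predictable process $\ell$ is the limit, in each $L^p(dt\otimes d\mathbb Q)$ with $p<\infty$, of the averages $i\int_{(t-1/i)^+}^t\ell\,ds$ as $i\to\infty$. These vanish at $t=0$ and have a bounded time derivative, so they belong to $\mathcal R$.

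\section{Upper and Lower Estimates of the Cost Functional}

In this section $N\ge1$ and $0<\kappa<1/4$ are fixed. Constants may depend on them, but not on $\eps$. We first orthogonalize the $\Psi_j$, with a regularization where the filter is nearly degenerate.

\begin{lemma}\label{lem:basis}
There are $P_0=1,P_1,\dots,P_{N-1}\in\mathcal R$, and $D_0^\kappa,\dots,D_{N-1}^\kappa\in\mathcal R^Y$ bounded below by positive constants, with the following properties. Here $P_N=\Psi_N$.
\begin{enumerate}
\item[(a)] $P_j-\Psi_j$ is a combination of $\Psi_0,\dots,\Psi_{j-1}$ with bounded observed coefficients. For $j<N$ there are bounded observed $\beta_{ji}$ such that
\[
\mathcal CP_j=P_{j+1}+\sum_{i\le j}\beta_{ji}P_i .
\]
\item[(b)] For observed $v_j$ we have $\Pi|\sum_{j<N}v_jP_j|^2\le\sum_{j<N}D_j^\kappa v_j^2$. On $\{\Delta_{N-1}\ge\kappa\}$ we have $D_j^\kappa=D_j$ and $\Pi(P_iP_j)=D_j1_{i=j}$ for $i,j<N$.
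\item[(c)] $D_j^\kappa\to D_j$ pointwise and boundedly as $\kappa\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\varphi:\R\to[0,\kappa]$ that is positive exactly on $(-\infty,\kappa)$. Put $G^\kappa=G_{N-1}+\varphi(\Delta_{N-1})\mathrm{Id}$. Its entries lie in $\mathcal R^Y$. It is uniformly positive definite: where $\Delta_{N-1}\le\kappa/2$ the added term is bounded below, and elsewhere so is the least eigenvalue of the bounded matrix $G_{N-1}$.

Apply the Gram--Schmidt procedure, without normalization, to the coordinate vectors and the form $G^\kappa$. This gives $P_j=\Psi_j+\sum_{i<j}c_{ji}\Psi_i$ and squared lengths $D_j^\kappa$, where $c_{ji}$ and $D_j^\kappa$ are smooth functions of $G^\kappa$. Now (a) follows from Lemma \ref{lem:calc}. Part (b) holds because $G_{N-1}\le G^\kappa$, with equality on $\{\Delta_{N-1}\ge\kappa\}$. Part (c) follows from $G_{N-1}\le G^\kappa\le G_{N-1}+\kappa\,\mathrm{Id}$ and the description of $D_j^\kappa$ as a minimum.
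\end{proof}

For small $\eps$ define the scales
\[
\eps_j=\eps^{2^{-j}}\quad(0\le j\le N),\qquad \eta=\eps_N^{1/2},
\]
so that $\eps_j=\eps_{j+1}^2$ and $\eps_{j+1}\le\eta^2$ for $j<N$. Define weights and rates by
\begin{equation}\label{rates}
r_0=\eps,\qquad r_{j+1}=(D_j^\kappa r_j)^{1/2},\qquad \lambda_j=D_j^\kappa/r_{j+1}.
\end{equation}
The processes $r_j/\eps_j$ and $\eps_{j+1}\lambda_j$ do not depend on $\eps$. They and their reciprocals belong to $\mathcal R^Y$. We have
\begin{equation}\label{ids}
\lambda_jr_{j+1}=D_j^\kappa,\qquad \lambda_jr_j=r_{j+1},\qquad \lambda_j^2r_j=D_j^\kappa,\qquad r_N=\eta^2R_N^\kappa,
\end{equation}
where $R_N^\kappa=\prod_{j<N}(D_j^\kappa)^{2^{j-N}}$.

The next lemma constructs a nearly optimal control as a cascade of $N$ Ornstein--Uhlenbeck type processes driven by $Y$, each faster than the preceding one.

\begin{lemma}\label{lem:upper}
Let $\zeta=\sum_{j\le N}a_j\Psi_j\in\mathcal K_N$. There are $u_\eps\in\mathcal A$ such that
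\begin{gather}
J_\eps(u_\eps)\le\eta^2\Big(\E\int_0^Ta_N^2R_N^\kappa\,dt+o(1)\Big),\label{up1}\\
\sup_t|y^{u_\eps}(t)-y^\zeta(t)|_2+\|\Gamma^{u_\eps}-\Gamma^\zeta\|\le K\eta.\label{up2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1. The control.}
By Lemma \ref{lem:basis}(a), $\zeta=\sum_{j\le N}\tilde a_jP_j$ with bounded observed $\tilde a_j$ and $\tilde a_N=a_N$. Let $T'=T-\eta^{3/2}$ and $\theta=1_{[0,T']}$. Put $q_N=-\theta a_N$. For $j=N-1,\dots,0$ in turn, define the observed processes
\begin{equation}\label{cascade}
\begin{aligned}
dv_j&=-\lambda_jv_j\,dt+q_{j+1}\,dY,\qquad v_j(0)=0,\\
q_j&=\lambda_jv_j-\sum_{i=j}^{N-1}\beta_{ij}q_{i+1}-\theta\tilde a_j .
\end{aligned}
\end{equation}
Set $u=u_\eps=-q_0$ and $\tilde y=\sum_{j<N}v_jP_j$.

Since $dY=H\,dt+dB$, the drift of $v_jP_j$ is $-\lambda_jv_jP_j+q_{j+1}\mathcal CP_j+v_j\dot P_j$. Insert Lemma \ref{lem:basis}(a) and sum over $j$, leaving the terms $v_j\dot P_j$ aside. By \eqref{cascade}, the coefficient of $P_j$ is $-\theta\tilde a_j$ for $1\le j\le N$, and that of $P_0=1$ is $u-\theta\tilde a_0$. Hence
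\begin{equation}\label{tily}
\dot{\tilde y}=u-\theta\zeta+\sum_{j<N}v_j\dot P_j,\qquad
\tilde\Gamma:=(\tilde y,\tilde y^W,\tilde y^\mu)=\sum_{j<N}v_j\,(P_j,P_j^W,P_j^\mu).
\end{equation}

\emph{Step 2. Moments.}
Let $\varpi(t)=\exp(-c(t-T')^+/\eta^2)$, with $c>0$ small. We claim that
\begin{equation}\label{mom}
|q_j(t)|_8\le K\eta\,\eps_j^{-1/2}\varpi(t)\quad(j\le N),\qquad |v_j(t)|_8\le K\eta\,\varpi(t)\quad(j<N).
\end{equation}
The bound on $q_N$ is clear. Suppose that the bounds on $q_{j+1},\dots,q_N$ hold. By It\^o's formula and Young's inequality, there is a $c_0>0$ such that
\[
\frac d{dt}\E v_j^8\le-\frac{c_0}{\eps_{j+1}}\E v_j^8+K\eps_{j+1}^3\E q_{j+1}^8
\le\frac1{\eps_{j+1}}\big(-c_0\E v_j^8+K\eta^8\varpi^8\big).
\]
Take $8c\le c_0/2$. As $\eps_{j+1}\le\eta^2$, integration gives the bound on $v_j$. By \eqref{cascade},
\begin{equation}\label{qv}
|q_j-\lambda_jv_j|_8\le K\eta\,\eps_{j+1}^{-1/2}\varpi .
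\end{equation}
Since $\lambda_j\le K\eps_j^{-1/2}$, the bound on $q_j$ follows. This proves \eqref{mom}. In particular $u\in\mathcal A$, $\sup_t|\tilde y(t)|_2+\|\tilde\Gamma\|\le K\eta$, and $|\tilde y(T)|_2=o(\eta)$.

\emph{Step 3. The cost of $\tilde y$.}
Apply It\^o's formula to $r_{j+1}v_j^2$, which is nonnegative and starts at zero. The terms that contain $H$ or a coefficient of $r_{j+1}$ contribute at most
\[
K\eps_{j+1}\big(\|v_j\|^2+\|v_j\|\,\|q_{j+1}\|\big)\le K\eta^3 .
\]
By \eqref{ids}, therefore,
\[
2\,\E\int_0^TD_j^\kappa v_j^2dt\le\E\int_0^Tr_{j+1}q_{j+1}^2dt+K\eta^3 .
\]
By \eqref{qv}, $\|r_j^{1/2}(q_j-\lambda_jv_j)\|\le K\eta^2$. Together with \eqref{ids} and \eqref{mom}, this gives
\[
\E\int_0^Tr_jq_j^2dt\le\E\int_0^TD_j^\kappa v_j^2dt+K\eta^3 .
\]
Combining the two inequalities,
\[
\E\int_0^T\big(D_j^\kappa v_j^2+r_jq_j^2\big)dt\le\E\int_0^Tr_{j+1}q_{j+1}^2dt+K\eta^3 .
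\]
The sum over $j<N$ telescopes. By Lemma \ref{lem:basis}(b),
\begin{equation}\label{costtil}
\|\tilde y\|^2+\eps\|u\|^2\le\eta^2\,\E\int_0^Ta_N^2R_N^\kappa\,dt+K\eta^3 .
\end{equation}

\emph{Step 4. Comparison with the true solution.}
By \eqref{tily}, $y^\zeta+\tilde y$ solves the backward equation with terminal value $\phi(x(T))+\tilde y(T)$ and input $u+\vartheta$, where
\[
\vartheta=(1-\theta)\zeta+\sum_{j<N}v_j\dot P_j+f(\Gamma^\zeta)-f(\Gamma^\zeta+\tilde\Gamma)
=(1-\theta)\zeta+\sum_{j<N}v_j\ell_j+\vartheta'.
\]
Here $\ell_j=\dot P_j-f'(\Gamma^\zeta)(P_j,P_j^W,P_j^\mu)$ is bounded and independent of $\eps$, and
\[
|\vartheta'|\le|\tilde\Gamma|\int_0^1|f'(\Gamma^\zeta+s\tilde\Gamma)-f'(\Gamma^\zeta)|\,ds .
\]
The first factor is $O(\eta)$ in $L^4(dt\otimes d\mathbb Q)$. The second is bounded and tends to zero in measure. So $\|\vartheta'\|=o(\eta)$. Also $\int_0^T(1-\theta)|\zeta|dt\le K\eta^{3/2}$.

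It remains to treat $v_j\ell_j$. Write $\ell_j=\eps_{j+1}\lambda_j\ell$, where $\ell$ is bounded and independent of $\eps$. If $\ell$ has a bounded time derivative, then \eqref{cascade} gives
\[
\int_0^tv_j\ell_j\,ds=\eps_{j+1}\Big(\int_0^t\ell q_{j+1}dY-\ell(t)v_j(t)+\int_0^t\dot\ell v_j\,ds\Big).
\]
By \eqref{mom}, this is $O(\eta^2)$ in $L^2(\mathbb Q)$, uniformly in $t$. In general, approximate $\ell$ in $L^4(dt\otimes d\mathbb Q)$ by such processes. By \eqref{mom}, the resulting error is at most $K\eta$ times the distance of approximation. Thus $\sup_t|\int_0^t\vartheta\,ds|_2=o(\eta)$, and Lemma \ref{lem:stab} yields
\[
\sup_t|y^u(t)-y^\zeta(t)-\tilde y(t)|_2+\|\Gamma^u-\Gamma^\zeta-\tilde\Gamma\|=o(\eta).
\]
Together with \eqref{costtil} and Step 2, this proves \eqref{up1} and \eqref{up2}.
\end{proof}

For the lower estimate we use an adjoint process that has no $dB$ term and whose conditional mean is very small. Call $\Theta\in\mathcal R$ a \emph{test process} if $\Theta(0)=0$, $\Pi(\Theta\Psi_j)=0$ for $j<N$, and $\Theta$ and its four coefficients vanish on $\{\Delta_{N-1}\le2\kappa\}$.

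\begin{lemma}\label{lem:test}
Let $\xi\in\mathbb H$ vanish on $\{\Delta_{N-1}<4\kappa\}$ and satisfy $\Pi(\xi\Psi_j)=0$ for $j<N$. Then $\xi$ is a limit in $\mathbb H$ of test processes.
\end{lemma}

\begin{proof}
Let $\chi_1$ be smooth, equal to $0$ on $(-\infty,3\kappa]$ and to $1$ on $[4\kappa,\infty)$. The map
\[
X\longmapsto\chi_1(\Delta_{N-1})\Big(X-\sum_{j<N}\Pi(XP_j)P_j/D_j^\kappa\Big)
\]
is bounded on $\mathbb H$ and fixes $\xi$. By Lemmas \ref{lem:calc} and \ref{lem:basis}, it sends each $X\in\mathcal R$ with $X(0)=0$ to a test process. Such $X$ are dense in $\mathbb H$.
\end{proof}

In the next lemma the rates $\lambda_j$ are arbitrary, and need not be those of \eqref{rates}.

\begin{lemma}\label{lem:adj}
Let $\Theta$ be a test process. There are constants $K,L_0\ge1$ with the following property. Let $\zeta\in\mathbb H$, $u\in\mathcal A$ and $L\ge L_0$, and let $\lambda_0,\dots,\lambda_{N-1}$ be bounded, positive and observed. Then there are $k,\alpha\in\mathbb H$ such that, with $m_j=\Pi(kP_j)$ for $0\le j\le N$,
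\begin{gather}
\la k,\zeta\ra=\la\alpha,y^u-y^\zeta\ra+\la m_0,u\ra,\label{dual}\\
\|k-\Theta\|\le KL^{-1/2},\qquad
\|\alpha\|\le KL^{1/2}+\Big(\sum_{j<N}\E\int_0^T\frac{\lambda_j^2m_j^2}{D_j^\kappa}dt\Big)^{1/2}.\label{kalpha}
\end{gather}
Moreover, for $j<N$ we have $m_j(0)=0$ and
\begin{equation}\label{meq}
dm_j=\big[-(\lambda_j+Lw)m_j+\varrho_j\big]dt+\Big(m_{j+1}+\sum_{i\le j}\beta'_{ji}m_i\Big)dI,
\end{equation}
where $w>0$ is bounded and observed, $|\beta'_{ji}|\le K$ and $\|\varrho_j\|\le K$.
\end{lemma}

\begin{proof}
By the mean value theorem,
\[
f(\Gamma^u)-f(\Gamma^\zeta)=F_0(y^u-y^\zeta)+F_1(z_1^u-z_1^\zeta)+\int_EF_2(\Lambda^u-\Lambda^\zeta)\,d\nu,
\]
with predictable $F_i$ such that $|F_0|+|F_1|+|F_2|_{L^2(\nu)}\le K$, uniformly in $u$ and $\zeta$.

Let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\kappa]$ and to $1$ on $[2\kappa,\infty)$. Choose $\delta\in(0,1]$ with $\delta\lambda_j\le1$ for all $j$, and put
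\[
w=\big(\chi_0(\Delta_{N-1})^2+\delta\big)^{-1}\in\mathcal R^Y.
\]
Then $w\ge1/2$, $w\le1$ on $\{\Delta_{N-1}\ge2\kappa\}$, and $w=1/\delta$ on $\{\Delta_{N-1}\le\kappa\}$. It\^o's formula gives $|\dot w|\le Kw^2$ and $|w^B|\le Kw^{3/2}$, with $K$ independent of $\delta$.

Let $k$ solve
\begin{equation}\label{keq}
\begin{aligned}
dk&=(\alpha-F_0k)dt-F_1k\,dW-\int_EF_2\,k(t-)\,\tilde\mu(dt,de),\qquad k(0)=0,\\
\alpha&=-Lw(k-\Theta)-\sum_{j<N}\lambda_j\,\Pi(kP_j)\,P_j/D_j^\kappa .
\end{aligned}
\end{equation}
This equation is linear with bounded coefficients, and $\Pi$ contracts $L^2(\mathbb Q)$ at each time. Picard iteration therefore gives a unique solution with $\E\sup_t k^2<\infty$. The drift of $k(y^u-y^\zeta)$ is $\alpha(y^u-y^\zeta)+k(u-\zeta)$, and this product vanishes at $0$ and at $T$. Since $u$ is observed and $m_0=\Pi k$, we obtain \eqref{dual}.

Put $\hat k=k-\Theta$. For $j<N$ we have $\Pi(\hat kP_j)=m_j$. As $w$ is observed,
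\[
\E[w\hat k\alpha]=-L\,\E[w^2\hat k^2]-\sum_{j<N}\E[w\lambda_jm_j^2/D_j^\kappa]\le-L\,\E[w^2\hat k^2].
\]
Apart from $2w\hat k\alpha$, the drift of $w\hat k^2$ is
\[
\dot w\hat k^2-2w\hat k(F_0k+\dot\Theta)-2w^B\hat k\,\Theta^B
+w\big(|F_1k+\Theta^W|^2+|\Theta^B|^2+|F_2k+\Theta^\mu|_{L^2(\nu)}^2\big).
\]
This is at most $K(w^2\hat k^2+1)$, because $w\ge1/2$, and because $\Theta$ and its coefficients vanish where $w>1$. Since $\hat k(0)=0$, it follows that $(2L-K)\|w\hat k\|^2\le K$. For $L\ge L_0$ we conclude that
\begin{equation}\label{wk}
\|w\hat k\|\le KL^{-1/2},\qquad \|k\|\le K,\qquad \|k1_{\{\Delta_{N-1}<\kappa\}}\|\le K\delta .
\end{equation}
With Lemma \ref{lem:basis}(b), this gives \eqref{kalpha}.

Finally, apply \eqref{fkk} to $kP_j$ for $j<N$. Since $k^B=0$, we have $\mathcal C(kP_j)=k\,\mathcal CP_j$. Lemma \ref{lem:basis}(a) then gives the $dI$ term in \eqref{meq}. The drift of $kP_j$ differs from $\alpha P_j$ by at most $K|k|$. On $\{\Delta_{N-1}\ge\kappa\}$ we have
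\[
\Pi(\alpha P_j)=-(\lambda_j+Lw)m_j .
\]
On the complement the two sides differ by at most $K\delta^{-1}\Pi|k|$. Hence $\|\varrho_j\|\le K$ by \eqref{wk}.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\zeta\in\mathbb H$ and every $\xi$ as in Lemma \ref{lem:test},
\begin{equation}\label{low}
\liminf_{\eps\downarrow0}\eta^{-2}V_\eps(\zeta)\ge2\la\xi,\zeta\ra-\E\int_0^T\frac{|\Pi(\xi\Psi_N)|^2}{R_N^\kappa}dt .
\end{equation}
\end{lemma}

\begin{proof}
The right side is continuous in $\xi$, so we may assume that $\xi=\Theta$ is a test process. Given $u\in\mathcal A$, apply Lemma \ref{lem:adj} with $L=1/\eta$ and the rates \eqref{rates}. All constants below are independent of $u$. Put
\[
M_j=\E\int_0^T\frac{m_j^2}{r_j}dt\quad(0\le j\le N),\qquad M=\sum_{j\le N}M_j<\infty .
\]
Then $\|m_i\|\le K\eps_i^{1/2}M^{1/2}$.

For $j<N$, apply It\^o's formula to $m_j^2/r_{j+1}$. Use \eqref{meq} and $\lambda_j/r_{j+1}=1/r_j$, and discard the nonpositive term containing $Lw$. This gives
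\[
2M_j\le M_{j+1}+\frac K{\eps_{j+1}}\Big(\|m_j\|+\sum_{i\le j}\ \sum_{l\le j+1}\|m_i\|\,\|m_l\|\Big).
\]
Here $\|m_i\|\le K\eps_{j+1}M^{1/2}$ for $i\le j$, and $\|m_l\|\le K\eta M^{1/2}$ for $l\le j+1$. So $2M_j\le M_{j+1}+K(M^{1/2}+\eta M)$. Summing over $j<N$,
\[
M_0+\sum_{j<N}M_j\le M_N+K(M^{1/2}+\eta M).
\]
Since $M_N\le K\eta^{-2}$, we first obtain $M\le K\eta^{-2}$ for small $\eta$, and then
\[
M_0+\sum_{j<N}M_j\le M_N+K\eta^{-1}.
\]
By \eqref{ids}, $\lambda_j^2/D_j^\kappa=1/r_j$. Hence \eqref{kalpha} gives
\[
\|\alpha\|^2+\eps^{-1}\|m_0\|^2\le\sum_{j<N}M_j+K\eta^{-3/2}+M_0\le M_N+K\eta^{-3/2}.
\]
By \eqref{dual} and Young's inequality,
\[
2\la k,\zeta\ra\le\eta^{-2}J_\eps(u)+\eta^2\big(\|\alpha\|^2+\eps^{-1}\|m_0\|^2\big)
\le\eta^{-2}J_\eps(u)+\E\int_0^T\frac{|\Pi(k\Psi_N)|^2}{R_N^\kappa}dt+K\eta^{1/2}.
\]
Since $\|k-\Theta\|\le K\eta^{1/2}$, we may replace $k$ by $\Theta$ with an error $O(\eta^{1/2})$, uniformly in $u$. Take the infimum over $u$ and let $\eps\downarrow0$.
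\end{proof}

\section{Necessary and Sufficient Cost of Imitating a Feedback}

We now combine the estimates of Section 3. The first theorem needs no nondegeneracy.

\begin{theorem}[Sufficient cost]\label{thm:suff}
Let Assumption \ref{ass} hold. If $N\ge1$ and $\zeta=\sum_{j\le N}a_j\Psi_j\in\mathcal K_N$, then
\[
\limsup_{\eps\downarrow0}\eps^{-2^{-N}}V_\eps(\zeta)\le\E\int_0^Ta_N^2R_N\,dt .
\]
Every $\zeta\in\mathcal K_\infty$ is imitable. More precisely, there are $u_i\in\mathcal A$ such that $y^{u_i}(0)\to y^\zeta(0)$ and $\|\Gamma^{u_i}-\Gamma^\zeta\|\to0$.
\end{theorem}

\begin{proof}
For the first assertion, use \eqref{up1} and let $\kappa\downarrow0$ by Lemma \ref{lem:basis}(c). The second follows from \eqref{up2} for $\zeta\in\bigcup_N\mathcal K_N$, and extends to the closure by Lemma \ref{lem:stab}.
\end{proof}

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Let Assumption \ref{ass} hold, and let $N\ge1$.
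\begin{enumerate}
\item[(i)] If $\Delta_N>0$ a.e.\ and $\zeta=\sum_{j\le N}a_j\Psi_j\in\mathcal K_N$, then
\[
\lim_{\eps\downarrow0}\eps^{-2^{-N}}V_\eps(\zeta)=\E\int_0^Ta_N^2\prod_{j=0}^{N-1}D_j^{2^{j-N}}dt .
\]
\item[(ii)] If $\Delta_{N-1}>0$ a.e.\ and $\zeta\in\mathbb H\setminus\overline{\mathcal K}_N$, then $\eps^{-2^{-N}}V_\eps(\zeta)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $S_\kappa=\{\Delta_{N-1}\ge4\kappa,\ D_N\ge\kappa\}$ and
\[
Q=\Psi_N-\sum_{j<N}\Pi(\Psi_NP_j)P_j/D_j^\kappa .
\]
On $S_\kappa$ we have $\Pi(Q\Psi_j)=0$ for $j<N$, $\Pi(Q\Psi_N)=D_N$, and $R_N^\kappa=R_N$. With $\xi=1_{S_\kappa}a_NR_NQ/D_N$, the right side of \eqref{low} equals $\E\int_0^T1_{S_\kappa}a_N^2R_N\,dt$. As $\kappa\downarrow0$, the sets $S_\kappa$ increase to a set of full measure. Theorem \ref{thm:suff} supplies the matching upper bound.

(ii) Let $\zeta^\perp\ne0$ be the component of $\zeta$ orthogonal to $\overline{\mathcal K}_N$ in $\mathbb H$. The space $\mathcal K_N$ is stable under multiplication by bounded observed processes, so $\Pi(\zeta^\perp\Psi_j)=0$ for $j\le N$. For small $\kappa$, the process $\xi=1_{\{\Delta_{N-1}\ge4\kappa\}}\zeta^\perp$ satisfies $\la\xi,\zeta\ra=\|\xi\|^2>0$ and $\Pi(\xi\Psi_N)=0$. Apply \eqref{low} to arbitrarily large multiples of $\xi$.
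\end{proof}

\begin{rmk}
In case (i), suppose that $a_N$ is not a.e.\ zero. Then a tracking error of order $\eta$ can be achieved with $\|u\|\le K\eta^{1-2^N}$, by Lemma \ref{lem:upper}. It cannot be achieved with a smaller order of $\|u\|$, as one sees by taking $\eps$ to be a large multiple of $\eta^{2^{N+1}}$ in (i).
\end{rmk}

When the sequence $\psi_j$ stops producing new functions, the obstruction can no longer be overcome by spending energy.

\begin{theorem}[Resonance]\label{thm:res}
Let Assumption \ref{ass} hold, and let $N\ge1$. Suppose that $\psi_N$ is a linear combination of $\psi_0,\dots,\psi_{N-1}$ and that $\Delta_{N-1}>0$ a.e. Then $\zeta\in\mathbb H$ is imitable if and only if $\zeta\in\overline{\mathcal K}_{N-1}$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem \ref{thm:suff}. Let $\zeta\notin\overline{\mathcal K}_{N-1}=\overline{\mathcal K}_N$. The proof of Theorem \ref{thm:exact}(ii) and Lemma \ref{lem:test} give a $\kappa$ and a test process $\Theta$ with $\la\Theta,\zeta\ra>0$.

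Fix $u\in\mathcal A$, and apply Lemma \ref{lem:adj} with all $\lambda_j$ equal to a constant $\lambda$. Now $m_N$ is a combination of $m_0,\dots,m_{N-1}$ with bounded coefficients, so the system \eqref{meq} for $m=(m_0,\dots,m_{N-1})$ is closed. It\^o's formula for $|m|^2$ gives
\[
2\lambda\|m\|^2\le K\|m\|+K\|m\|^2 .
\]
Thus $\|m\|\le K/\lambda$ for large $\lambda$, and $\|\alpha\|\le KL^{1/2}$ by \eqref{kalpha}. From \eqref{dual},
\[
\la\Theta,\zeta\ra\le KL^{-1/2}\|\zeta\|+KL^{1/2}\|y^u-y^\zeta\|+K\|u\|/\lambda .
\]
Let $\lambda\to\infty$, and choose $L$ so that the first term on the right is at most $\la\Theta,\zeta\ra/2$. This bounds $\|y^u-y^\zeta\|$ below by a positive constant that does not depend on $u$.
\end{proof}

Next consider the costs of \cite{Meng} that charge neither $u$ nor $z_2$:
\[
J(u)=\E\Big[\int_0^Tl(t,x,y^u,z_1^u,\Lambda^u)dt+\Phi(x(T))\Big]+\gamma(y^u(0)).
\]
We assume that $l$ and $\Phi$ are measurable with at most quadratic growth, that $l$ is continuous in $(y,z_1,\Lambda)$, and that $\gamma$ is continuous. No convexity is required.

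\begin{cor}\label{cor:value}
Let Assumption \ref{ass} hold. Then $\inf_{\mathcal A}J=\inf_{\mathcal K_\infty}J$.

Suppose also that $S$ is a compact metric space, that $\Upsilon:\R^n\to S$ is measurable, and that the span of the $\psi_j$ is a uniformly dense subspace of $\{F\circ\Upsilon:F\in C(S)\}$. Then $\mathcal K_\infty$ consists of all square-integrable inputs
\[
\zeta(t)=F\big(t,\omega,\Upsilon(x(t-))\big),\qquad F\ \ \mathscr P^Y\otimes\mathscr B(S)\text{-measurable}.
\]
Thus being told the current value of $\Upsilon(x)$ does not lower the optimal value.
\end{cor}

\begin{proof}
We have $\mathcal A\subset\mathcal K_\infty$, and $J$ is continuous in $(y(0),\Gamma)$ for the mean-square norms. So the first assertion follows from Theorem \ref{thm:suff}. For the second, the products of bounded observed processes with functions in $C(S)$ are total in $L^2$ of every finite measure on $\mathscr P^Y\otimes\mathscr B(S)$.
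\end{proof}

\begin{rmk}
The coefficients $b,\sigma_1,g,f,l$ may be random. Hence they may also depend on a second observed control, provided that the assumptions hold for each choice of it and that $h,\sigma_2$ do not depend on it. The corollary is then applied with that control frozen.
\end{rmk}

\begin{rmk}
The integrand $z_2$ cannot be imitated as well. Suppose that $\Gamma^{u_i}\to\Gamma^\zeta$ and $z_2^{u_i}\to z_2^\zeta$ in mean square. By \eqref{sys}, along a subsequence $\int_s^tu_i\,dr\to\int_s^t\zeta\,dr$ in $L^2(\mathbb Q)$ for almost all $s<t$. So $\zeta$ is already a.e.\ equal to an observed process.
\end{rmk}

In the examples $f$ and $\phi$ are arbitrary, subject to Assumption \ref{ass}. Nondegeneracy is easy to check, because the conditional laws of $x(t)$ given $\mathscr F_t^Y$ under $\mathbb P$ and under $\mathbb Q$ are equivalent.

\begin{exa}[Independent noises]
Let $\sigma_2=0$ and let $b,\sigma_1,g$ be deterministic. Then $\psi_j=h^j$, and $x$ is independent of $Y$ under $\mathbb P$. So $\Delta_N(t)>0$ exactly when the law of $h(x(t))$ is not carried by $N$ points. If this holds for $N=2$ and almost all $t$, then
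\[
V_\eps(H)\sim T\eps^{1/2},\qquad
V_\eps(H^2)\sim\eps^{1/4}\,\E\int_0^T\sqrt{\mathrm{Var}(H(t)\mid\mathscr F_t^Y)}\,dt .
\]
If $x$ is a Poisson process and $h$ takes ten distinct values periodically on the integers, then $V_\eps(H^9)$ is of exact order $\eps^{1/512}$. If $x=W$ and $h=\tanh$, then $e^H$ is imitable, but $V_\eps(e^H)$ tends to zero more slowly than every power of $\eps$, by Theorem \ref{thm:exact}(ii).
\end{exa}

\begin{exa}[Resonant gains]\label{ex:tanh}
Let $n=1$, $\sigma_1=1$, $g=0$, $\sigma_2=\sigma\ne0$, $h=c\tanh x$ and $b=\sigma h$. Then $x=x_0+W+\sigma Y$, so the filter is equivalent to Lebesgue measure for $t>0$. With $\tau=\tanh x$,
\[
(h+\sigma\partial_x)\tau^j=(c-j\sigma)\tau^{j+1}+j\sigma\tau^{j-1}.
\]
Hence $\psi_j$ is a polynomial in $\tau$ of degree at most $j$, and its coefficient of $\tau^j$ is $\prod_{i<j}(c-i\sigma)$.

If $c/\sigma\notin\{0,1,2,\dots\}$, the $\psi_j$ span all polynomials in $\tau$. Corollary \ref{cor:value} applies with $\Upsilon=\tanh$ and $S=[-1,1]$, and every square-integrable state feedback is imitable. If $c/\sigma=M$ is a nonnegative integer, Theorem \ref{thm:res} applies with $N=M+1$, and $\tanh^{M+1}x(t)$ is not imitable.

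For $\zeta=\tanh^2x(t)$ and $c\notin\{0,\sigma\}$, Theorem \ref{thm:exact} gives
\[
V_\eps(\zeta)\sim\frac{\eps^{1/4}}{|c|(c-\sigma)^2}\,\E\int_0^T\sqrt{\mathrm{Var}(\tanh x(t)\mid\mathscr F_t^Y)}\,dt .
\]
At $c=\sigma$, in contrast, $V_\eps(\zeta)$ stays bounded away from zero, although the sensor is strictly monotone.
\end{exa}

\begin{exa}[One sensor for $n$ coordinates]
Let $h(x)=\sum_i\cos x_i$, and let $\sigma_2=(s_1,\dots,s_n)$ be constant with rationally independent coordinates. We show that every square-integrable feedback that is $2\pi$-periodic in each coordinate is imitable.

Put $U(x)=\exp(\sum_is_i^{-1}\sin x_i)$. Then $\sigma_2\cdot\nabla U=hU$, so $\psi_j=U^{-1}(\sigma_2\cdot\nabla)^jU$. Suppose that a finite signed measure $\mathsf m$ on the torus annihilates all $\psi_j$. Then all derivatives at $0$ of the real-analytic function
\[
s\longmapsto\int\frac{U(x+s\sigma_2)}{U(x)}\,\mathsf m(dx)
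=\sum_{p\in\mathbb Z^n}\hat U(p)\,e^{\mathrm is\,p\cdot\sigma_2}\int\frac{e^{\mathrm ip\cdot x}}{U(x)}\,\mathsf m(dx)
\]
vanish, so the function is zero. The series converges absolutely and its frequencies $p\cdot\sigma_2$ are distinct, so each term is zero. Each $|\hat U(p)|$ is a product of modified Bessel functions of the first kind at positive arguments, and is therefore positive. Hence $\mathsf m=0$.

Thus the $\psi_j$ span a dense subspace of the continuous functions on the torus, and Corollary \ref{cor:value} and Theorem \ref{thm:suff} apply. Without correlation, the $\psi_j$ would only be the powers of $h$.
\end{exa}

\section{Conclusion}

For a scalar backward equation with an additive control and a generator free of $z_2$, we have shown that the price of observation noise is governed by the operator $h+\sigma_2\cdot\nabla$. Under a nondegenerate filter, a feedback of order $N\ge1$ is imitated at cost $\eps^{2^{-N}}$, with the explicit constant \eqref{main}. The imitable inputs are determined when the $\psi_j$ span a finite-dimensional space on which the filter is nondegenerate, and they include all state feedbacks when the span is dense in the sense of Corollary \ref{cor:value} with $\Upsilon$ injective. We have not proved that every imitable input lies in $\mathcal K_\infty$ in general. That question remains open, as do the cases in which the generator depends on $z_2$ or the control acts on the sensor.

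\end{document}
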